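# Optimal Encoder Dimension for Combination Treatment Rules Under Budget Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An individualized rule for combinations of $K$ treatments can be obtained by fitting an inner product of two $r$-dimensional encoders and passing it to a multi-choice knapsack solver. In this paper, we determine how large $r$ must be. Outcomes lie in $[0,1]$, the encoders are unrestricted, and the value reduction is taken in the worst case over treatment effects, populations, budgets and ties in the solver. If the prices are known when the encoders are chosen, the optimal value reduction has order $\min\{1/r,K/r^2\}$ for large $K$ and $r\le2^{K/5}$. If each price is known only within a factor $\rho$, it tends to exactly $1-1/\rho$ whenever $r$ diverges subexponentially in $K$. For unrestricted prices, its order is $\min\{1,2^K/(r\sqrt K)\}$ for $r\le2^{K-3}$. Finally, we consider logistic models with no interaction terms and coefficients bounded by $W$. A fixed value reduction $\epsilon\le0.01$ at all prices requires, and is achieved by, dimension $\exp\{\Theta(D\log(eK/D))\}$, provided that $D=\min\{K,\sqrt W\}$ exceeds an absolute constant.

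## 1. Introduction

Many diseases are treated with several drugs at once, and the best combination varies between patients. When resources are limited, an individualized treatment rule (ITR) must also decide which patients receive the more expensive combinations. Resource constraints have been studied for a binary treatment (Luedtke and van der Laan, 2016) and for several arms over a range of budgets (Sverdrup et al., 2023). With $K$ drugs there are $2^K$ arms, so the treatment effects usually have to be compressed.

Xu, Fu and Qu (2023) proposed the double encoder model (DEM) for this purpose; see also Kaddour et al. (2021). The DEM represents the effect of combination $\mathbf a$ at covariates $\mathbf x$ by $\alpha(\mathbf x)^T\beta(\mathbf a)$, with encoders in $\mathbb R^r$. A knapsack solver then allocates the budget using these fitted effects. Their Theorem 1 shows that some $r\le2^K$ approximates the effects, and their Theorem 4 controls the budgeted value through the errors in the effects. The gain in efficiency is expected when $r\ll2^K$. These results do not say what a small $r$ can achieve when the true effects do not have low rank.

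The closest existing results fall into two groups. The first concerns rankings. Weller et al. (2025) studied the limits of inner-product retrieval. Wang et al. (2026) showed that dimension of order $k$ is necessary and sufficient to retrieve every set of $k$ items, and Rozonoyer et al. (2026) gave a lower bound for complete rankings. A knapsack solver, however, compares differences in effects with differences in costs, so correct rankings are not enough. The second group concerns entrywise approximation. Kroer et al. (2019) bound the loss in market allocations by the error of a low-rank approximation, and exponential lower bounds on approximate rank are known for threshold functions (Razborov, 2003; Sherstov, 2011). But a good allocation need not approximate the effects of combinations that it never uses. Ye et al. (2026) pursue a related distinction for exact linear optimization, using linear measurements of the objective.

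In this paper, we give matching upper and lower bounds for the allocation problem itself. To our knowledge, these are the first such bounds on the encoder dimension. The contributions are as follows.

First, with known prices, the optimal worst-case value reduction over all budgets has order $\min\{1/r,K/r^2\}$, for large $K$ and $r\le2^{K/5}$. Dimension $O(1/\epsilon)$ therefore gives value reduction $\epsilon$ for arbitrary bounded effects and any $K$.

Second, this improvement depends on knowing the prices. If they may vary within a factor $\rho$ and the encoders are not refitted, the best limiting value reduction in subexponential dimension is $1-1/\rho$. With unrestricted prices and a fixed small value reduction, the dimension $2^K$ can be improved by a factor of order $\sqrt K$ and no more.

Third, we determine the logarithm of the required dimension, up to constant factors, for main-effects logistic models at unrestricted prices and a fixed small value reduction. Bounded coefficients permit dimension polynomial in $K$, although approximating the effects can require exponential dimension. Coefficients of order $K^2$ force exponential dimension for the decisions as well. This lower bound cannot be obtained from a subject's ranking of the combinations, which has an exact $K$-dimensional representation. Nor does it follow from approximate-rank bounds, since a successful score may be arbitrarily far from the effects.

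Section 2 introduces the notation. Section 3 constructs the encoders, and Section 4 states the matching bounds. Section 5 discusses limitations. The proofs are in the supplementary materials after the references.

## 2. Notations and Background

Let $\mathcal X\subset\mathbb R^p$ be an infinite covariate space, and let $\mathcal A=\{0,1\}^K$. We identify a combination with the set of drugs that it contains, and write $[m]=\{1,\ldots,m\}$. For an outcome $Y\in[0,1]$, the treatment effect is

$$\delta(\mathbf x,\mathbf a)=\mathbb E\{Y(\mathbf a)-Y(\mathbf 0)\mid\mathbf X=\mathbf x\}.$$

Thus $\delta(\mathbf x,\mathbf 0)=0$ and $|\delta|\le1$. A *score of dimension $r$* is a function

$$s(\mathbf x,\mathbf a)=\alpha(\mathbf x)^T\beta(\mathbf a),\qquad \alpha:\mathcal X\to\mathbb R^r,\quad\beta:\mathcal A\to\mathbb R^r,$$

with no restriction on $\alpha$ or $\beta$.

An allocation problem consists of a finitely supported population $P$ on $\mathcal X$, prices $\mathbf c\in[0,\infty)^K$ and a budget $B\ge0$. A rule $d$ assigns a possibly randomized combination $\mathbf A$ to $\mathbf X\sim P$. It is feasible if $\mathbb E(\mathbf c^T\mathbf A)\le B$. For any function $f$, let $\mathcal V_f(d)=\mathbb E f(\mathbf X,\mathbf A)$. A *knapsack rule* for $s$ is a feasible rule that maximizes $\mathcal V_s$. The value reduction of $s$ is

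$$\Delta(s,\delta;P,\mathbf c,B)=\max_{d\text{ feasible}}\mathcal V_\delta(d)-\min_{\hat d\text{ knapsack rule for }s}\mathcal V_\delta(\hat d).$$

A guarantee must hold for every solution that the solver may return. If ties could instead be resolved using $\delta$, the zero score would be optimal.

For a set $\mathcal C$ of price vectors, let $\Delta(s,\delta;\mathcal C)$ be the supremum over all $P$, all $B$ and all $\mathbf c\in\mathcal C$. For $\rho\ge1$, define

$$R_\rho(K,r)=\sup_{\delta,\,\mathbf c^0}\ \inf_s\ \Delta\big(s,\delta;\{\mathbf c:\mathbf c^0\le\mathbf c\le\rho\mathbf c^0\}\big),\qquad R_{\rm all}(K,r)=\sup_\delta\ \inf_s\ \Delta\big(s,\delta;[0,\infty)^K\big).$$

The infima are over scores of dimension $r$. The score may depend on the true effects and on the price set, and it is then used without refitting. A lower bound therefore applies to the output of any training algorithm, at any sample size and with any network architecture.

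We repeatedly use linear programming duality. For each score and allocation problem, there is a multiplier $\lambda\ge0$ such that a feasible rule is a knapsack rule if and only if

$$\mathbf A\in\arg\max_{\mathbf a}\{s(\mathbf X,\mathbf a)-\lambda\mathbf c^T\mathbf a\}\ \text{ almost surely},\qquad\lambda\{B-\mathbb E(\mathbf c^T\mathbf A)\}=0.\tag{1}$$

Xu et al. (2023) use deterministic assignments in a cohort of $n$ subjects. In that formulation, our upper bounds on the value reduction increase by at most $1/n$, and our lower bounds hold along arbitrarily large cohorts (Section S8).

## 3. Methodology

All of our constructions are scores satisfying $s\le\delta$ and $s(\mathbf x,\mathbf 0)=0$. For such a score, any knapsack rule $\hat d$ and any feasible rule $d$ satisfy

$$\mathcal V_\delta(\hat d)\ge\mathcal V_s(\hat d)\ge\mathcal V_s(d).\tag{2}$$

The score thus needs to be accurate only on enough combinations to support one good rule.

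### 3.1 Menu Encoder

Suppose that each $\mathbf x$ has a menu $M_{\mathbf x}$ of at most $k$ nonzero combinations. Choose distinct real numbers $\tau_{\mathbf a}$, and set

$$\beta(\mathbf 0)=\mathbf 0,\qquad\beta(\mathbf a)=(1,\tau_{\mathbf a},\ldots,\tau_{\mathbf a}^{2k})\quad(\mathbf a\ne\mathbf 0).$$

Let $p_{\mathbf x}$ be the polynomial of least degree with $p_{\mathbf x}(\tau_{\mathbf a})=\delta(\mathbf x,\mathbf a)$ on $M_{\mathbf x}$, taking $p_{\mathbf x}=0$ for an empty menu. Let $\alpha(\mathbf x)$ be the coefficient vector of

$$p_{\mathbf x}(\tau)-H_{\mathbf x}\prod_{\mathbf a\in M_{\mathbf x}}(\tau-\tau_{\mathbf a})^2 .$$

Taking $H_{\mathbf x}$ sufficiently large gives the following lemma.

**Lemma 1.** *For any menus of size at most $k$, there is a score of dimension $2k+1$ with $s\le\delta$ everywhere and $s(\mathbf x,\mathbf a)=\delta(\mathbf x,\mathbf a)$ for $\mathbf a\in M_{\mathbf x}\cup\{\mathbf 0\}$.*

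The squared polynomial comes from the classical proof that cyclic polytopes are neighborly, which Wang et al. (2026) also use.

To choose the menus, fix $\mathbf x$ and $\mathbf c$. Let $f(t)$ be the largest expected effect of a lottery over $\mathcal A$ with expected cost at most $t$. Define $f_M(t)$ in the same way for lotteries over $M\cup\{\mathbf 0\}$.

**Lemma 2.** *For every $k\ge1$, there is a menu $M$ of size at most $k$ such that*

$$f_M(t)\ge f(t)-\min\{1/k,\ 324K/k^2\}\qquad\text{for all }t\ge0.$$

The proof uses the standard approximation of a concave curve by chords (Rote, 1992; Diakonikolas and Yannakakis, 2008). The bound does not depend on the range of the prices, because the positive subset sums of $K$ prices occupy at most $2K$ dyadic intervals.

### 3.2 Polynomial Encoder

Let $\sigma(t)=1/(1+e^{-t})$. The main-effects logistic class $\mathcal L_{K,W}$ consists of the effects

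$$\delta(\mathbf x,\mathbf a)=\sigma\{b(\mathbf x)+\mathbf w(\mathbf x)^T\mathbf a\}-\sigma\{b(\mathbf x)\},\qquad\|\mathbf w(\mathbf x)\|_\infty\le W,$$

where $b$ and $\mathbf w$ are otherwise arbitrary. Once the linear predictor is large, further drugs add little. We therefore need accuracy only up to the point where one drug carries it past a high level.

**Lemma 3.** *Let $0<\eta<1/2$, $L=\log(1/\eta)$ and $W\ge1$. There is a polynomial $g$ of degree at most $C_\eta\sqrt W$ such that $g\le\sigma$ on $\mathbb R$ and $g\ge\sigma-4\eta$ on $[-L,L+W]$.*

The square root has the same origin as in the one-sided approximation of low-weight halfspaces by Kanade and Thaler (2014). We use the score

$$s(\mathbf x,\mathbf 0)=0,\qquad s(\mathbf x,\mathbf a)=g\{b(\mathbf x)+\mathbf w(\mathbf x)^T\mathbf a\}-\sigma\{b(\mathbf x)\}\quad(\mathbf a\ne\mathbf 0).\tag{3}$$

For $\mathbf a\neq\mathbf 0$, its treatment encoder lists the multilinear monomials in $\mathbf a$ of degree at most $\deg g$, and $\beta(\mathbf 0)=\mathbf 0$. This score does not depend on the prices.

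## 4. Theoretical Guarantees

In this section, we show that these constructions are optimal. The symbols $C$, $\kappa$, $K_0$ and $D_0$ denote positive absolute constants unless a dependence is stated.

### 4.1 Value Reduction with Known Prices

**Theorem 1.** *For $K\ge K_0$ and $1\le r\le2^{K/5}$,*

$$\kappa\min\Big\{\frac1r,\frac K{r^2}\Big\}\le R_1(K,r)\le C\min\Big\{\frac1r,\frac K{r^2}\Big\}.$$

*The upper bound holds for all $K$ and $r$. The lower bound uses a single population and a single vector of strictly positive prices, both fixed before the score.*

Theorem 1 lies between two simple extremes. Without a budget, dimension two represents any deterministic rule, by placing the combinations on a circle. In contrast, uniform approximation of the effects needs dimension $2^K-1$. Indeed, if $r<2^K-1$, then $\sum_{\mathbf a\ne\mathbf 0}\mu_{\mathbf a}\beta(\mathbf a)=\mathbf 0$ for some $\mu\neq0$. The effect vector $\operatorname{sign}(\mu_{\mathbf a})/2$ is then at uniform distance at least $1/2$ from every score with this treatment encoder. Thus the value reduction can vanish while the uniform approximation error stays constant.

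### 4.2 Value Reduction with Uncertain Prices

**Theorem 2.** *For all $K$, $r$ and $\rho\ge1$,*

$$R_\rho(K,r)\le1-1/\rho+C\min\{1/r,K/r^2\}.$$

*For every $\rho>1$ and $\eta\in(0,1)$, there are $\kappa(\rho,\eta)>0$ and $K_0(\rho,\eta)$ such that*

$$R_\rho(K,r)\ge1-1/\rho-\eta\qquad\text{if }K\ge K_0(\rho,\eta)\text{ and }r\le2^{\kappa(\rho,\eta)K}.$$

*The lower bound holds even for effects that are nondecreasing in $\mathbf a$. In particular, for fixed $\rho$, $R_\rho(K,r)\to1-1/\rho$ when $r\to\infty$ and $\log r=o(K)$.*

A simple response to higher prices is to keep the old menus and treat a fraction $1/\rho$ of the subjects. Theorem 2 shows that, in the worst case, no encoder of subexponential dimension improves on this response asymptotically.

**Theorem 3.** *For $K\ge3$ and $1\le r\le2^{K-3}$,*

$$\frac1{1+16r\sqrt K/2^K}\le R_{\rm all}(K,r)\le\min\Big\{1,\frac{2^{K+1}}{r\sqrt K}\Big\}.$$

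Here the lower bound uses zero prices and a zero budget, which amounts to specifying which drugs are available. Hiding independent information on the middle layers of the cube is a familiar device in combinatorial allocation (Nisan and Segal, 2006).

### 4.3 Encoder Dimension for Main-Effects Models

The preceding lower bounds use complicated interactions. We now remove all interactions on the logit scale. Let $r_\epsilon(K,W)$ be the least $r$ such that every $\delta\in\mathcal L_{K,W}$ has a score of dimension $r$ with $\Delta(s,\delta;[0,\infty)^K)\le\epsilon$.

**Theorem 4.** *Let $0<\epsilon\le1/100$ and $D=\min\{K,\sqrt W\}\ge D_0$. Then*

$$\kappa\,D\log\frac{eK}D\le\log r_\epsilon(K,W)\le C_\epsilon\,D\log\frac{eK}D .$$

*The upper bound holds for all $K$ and all $W\ge1$. The lower bound uses only nonnegative coefficients $\mathbf w(\mathbf x)$, populations with two equally likely covariate values, and prices in $\{0,1,\ldots,7\}$.*

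For fixed $W$ and $\epsilon$, dimension polynomial in $K$ is enough. For $W\ge K^2$, the dimension is $2^{\Theta(K)}$, although each subject is described by only $K+1$ parameters. The next proposition shows that the polynomial upper bound could not be reached by approximating the effects uniformly. It is a direct consequence of known methods for approximate rank, and we include it for comparison.

**Proposition 1.** *For $K\ge K_0$, there is $\delta\in\mathcal L_{K,6}$ such that every score with $\sup|s-\delta|\le1/5$ has dimension at least $2^{\kappa K}$.*

The lower bound in Theorem 4 has two steps that are specific to our problem. First, three price vectors force a normalized difference of scores to be a one-sided approximation of a threshold function. Second, we find a submatrix on which this possibly unbounded approximation is bounded by $r$, without changing the order of $W$. The second step combines an error-correcting code with a barycentric spanner (Awerbuch and Kleinberg, 2008). The pattern matrix method of Sherstov (2011) then applies.

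## 5. Discussion

We have determined how far the encoder dimension can be reduced when the goal is to allocate a budget. The answer depends strongly on what is known about the prices. In practice, this suggests choosing $r$ by the budgeted value at the intended prices, and reconsidering the choice when those prices change.

Several questions remain. First, the upper bounds concern representation. They use the true effects and may involve very large coefficients. Applying them to an estimate $\hat\delta$ in the same class adds at most $2\sup|\hat\delta-\delta|$ to the value reduction. We do not claim that least-squares training finds these scores.

Second, the lower bound in Theorem 1 uses nonmonotone effects and widely spread prices. Faster rates may hold for monotone effects or comparable prices.

Finally, in Theorem 4 the unfavorable population is selected after the score, and the exponential regime requires very large log odds ratios. The upper bound shows that large coefficients are necessary for this regime. We do not know whether the lower bound persists for one population fixed in advance.

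## Supplementary Materials

Each lower bound uses finitely many subject types. We identify them with distinct points of $\mathcal X$ and set the effects to zero elsewhere. Mutual information $I$ is measured in bits.

### S1. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** For each $i\in[k]$, select a cheapest combination with effect at least $i/k$, if one exists. Every combination can be replaced by a selected one, or by $\mathbf 0$, at no greater cost and with a loss of at most $1/k$. This proves the lemma when $k<18K$, since the minimum is then $1/k$.

Now let $k\ge18K$ and $\epsilon=324K/k^2\le1/K$. The function $f$ is concave, nondecreasing and piecewise linear, with values in $[0,1]$. Its knots are costs of combinations, and each $f(t)$ is attained by a lottery on at most two combinations.

Order the prices so that $c_1\le\cdots\le c_K$, and let $S_i=c_1+\cdots+c_i$. Suppose that a combination costs $t\in(S_{i-1},S_i]$. It must contain a drug of index at least $i$, so $2t>S_{i-1}+c_i=S_i$. All positive knots therefore lie in $\bigcup_i(S_i/2,S_i]$, and hence in at most $2K$ dyadic intervals $[u,2u)$.

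For each of these intervals, let $\gamma_u$ be the right derivative of $f$ at $u$. Concavity gives $u\gamma_u\le2\{f(u)-f(u/2)\}$, so $\sum_uu\gamma_u\le2$. Put $h_u=1+\lfloor(u\gamma_u/\epsilon)^{1/2}\rfloor$. Cut $[u,2u]$ at $h_u+1$ equally spaced points, including its ends. Also cut it where the right derivative first falls to or below $i\gamma_u/h_u$, for $i=1,\ldots,h_u-1$.

Each resulting piece has length at most $u/h_u$, and the slope varies on it by at most $\gamma_u/h_u$. Thus $f$ exceeds its chord by at most $u\gamma_u/h_u^2\le\epsilon$. Add $0$ as a cut point. Between the remaining consecutive cut points $f$ is affine, and after the last one it is constant.

Let $M$ contain the nonzero combinations used to attain $f$ at the cut points, at most two for each. The function $f_M$ is concave and nondecreasing, and it agrees with $f$ at the cut points. Hence $f_M\ge f-\epsilon$. By the Cauchy–Schwarz inequality,

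$$|M|\le2+4\sum_uh_u\le2+8K+8\sqrt{K/\epsilon}\le18\sqrt{K/\epsilon}=k.\qquad\square$$

**Proof of Lemma 3.** Write $t=W/2+(L+W/2)z$, so that $z\in[-1,1]$ corresponds to $t\in[-L,L+W]$. For $z=\cos\theta$,

$$\Big|\frac{d}{d\theta}\sigma(t)\Big|=\sigma'(t)\sqrt{(t+L)(L+W-t)}\le e^{-|t|}\sqrt{(|t|+L)(W+2L)}\le C_\eta\sqrt W .$$

Jackson's theorem approximates an even, $2\pi$-periodic, $\Lambda$-Lipschitz function within $C\Lambda/\nu$ by a cosine polynomial of degree $\nu$. So, for some $1\le\nu\le C_\eta\sqrt W$, there is a polynomial $p$ of degree at most $\nu$ with $|p(z)-\sigma(t)|\le\eta$ for $|z|\le1$. In particular, $|p|\le2$ there.

The extremal property of the Chebyshev polynomial $T_\nu$ gives $|p'(z)|\le2|T_\nu'(z)|$ for real $|z|\ge1$ (Rivlin, 1990). Let $m=\lceil1/\eta\rceil$. Integration and Bernoulli's inequality give, for $\pm z\ge1$,

$$p(z)-p(\pm1)\le2\{|T_\nu(z)|-1\}\le\eta T_\nu(z)^{2m}.$$

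Set $g(t)=p(z)-\eta T_\nu(z)^{2m}-2\eta$. For $|z|\le1$, we have $\sigma-4\eta\le g\le\sigma$. For $z>1$, we have $g\le p(1)-2\eta\le\sigma(L+W)\le\sigma(t)$. For $z<-1$, we have $g\le\sigma(-L)-\eta\le0$. The degree of $g$ is at most $2m\nu$. $\square$

### S2. An Information Bound

**Lemma 4.** *Suppose that a subject's type $(X_1,\ldots,X_J)$ has independent coordinates under $P$, where $J\le2^K$. Consider a score of dimension $r$ and any $J$ problems $(P,\mathbf c_j,B_j)$. For some $j$, problem $j$ has a knapsack rule with $I(X_j;\mathbf A)\le3Kr/J$.*

**Proof.** Fix a multiplier $\lambda_j$ for each problem. Let $G_j(\mathbf x)$ be the set of maximizers in (1), and let $Z=(G_1(\mathbf X),\ldots,G_J(\mathbf X))$.

The variable $Z$ is determined by the signs at $\alpha(\mathbf X)$ of $H=J\binom{2^K}2$ affine functions on $\mathbb R^r$. By the standard bound for hyperplane arrangements, these functions have at most

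$$\sum_{i\le r}2^i\binom Hi\le(2H+1)^r\le2^{3Kr}$$

sign vectors in $\{-,0,+\}^H$. Independence gives $\sum_jI(X_j;Z)\le I(\mathbf X;Z)\le3Kr$. Choose $j$ with $I(X_j;Z)\le3Kr/J$.

Take a knapsack rule for problem $j$, and average its assignment probabilities over the subjects with the same $Z$. This preserves the expected cost and the condition $\mathbf A\in G_j(\mathbf X)$. By (1), the averaged rule is still a knapsack rule. It depends on $\mathbf X$ only through $Z$, so the data processing inequality completes the proof. $\square$

### S3. Proofs of Theorems 1 and 2

**Upper bounds.** We may assume $r\ge3$, since $\Delta\le2$. Apply Lemmas 1 and 2 at prices $\mathbf c^0$, with $k=\lfloor(r-1)/2\rfloor$. Let $\epsilon$ be the error in Lemma 2.

Consider an optimal rule at prices $\mathbf c$, where $\mathbf c^0\le\mathbf c\le\rho\mathbf c^0$, and let its value be $V^*\le1$. Replace each subject's lottery by one on $M_{\mathbf x}\cup\{\mathbf 0\}$ that has no greater $\mathbf c^0$-cost and loses at most $\epsilon$. Use this lottery with probability $1/\rho$, and give no treatment otherwise.

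The resulting rule is feasible at prices $\mathbf c$, and its score is at least $(V^*-\epsilon)/\rho$. By (2), the value reduction is at most $1-1/\rho+\epsilon$. This proves both upper bounds.

**Lower bound in Theorem 1.** Let $q=\lfloor K/4\rfloor$. Take $K_0$ large enough that $q\ge4$ and $60r\le q2^{q-1}$. If $60r\le q$, set $\ell=60r$ and $m=1$. Otherwise, set $\ell=q$ and let $m$ be the least power of two with $qm\ge60r$. In both cases $m\le2^{q-1}$, and $J=\ell m$ satisfies $60r\le J\le120r$ and $J\le2^K$.

Let $t_1<\cdots<t_J$ enumerate the numbers $2^i(1+u/m)$, for $1\le i\le\ell$ and $0\le u<m$. They lie in $[2,2^{\ell+1})$, and consecutive ratios are at least $1+1/(2m)$.

Use $2q$ drugs as $q$ pairs, each drug having price $1/q$. A label in $\{0,1\}^q$ selects one drug from each pair, at total cost one. Give another $2q$ drugs the prices $2^i/m$, for $0\le i<2q$. By binary expansion, some subset of these drugs costs exactly $t_j-1$. Any remaining drugs have price one.

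A type $\mathbf x$ consists of $J$ labels, which are independent and uniform under $P$. Let $\mathbf a_j(\mathbf x)$ be the combination formed from label $x_j$ and the subset costing $t_j-1$. Define

$$\delta\{\mathbf x,\mathbf a_j(\mathbf x)\}=v_j=\frac{1+\log t_j}{3\ell}\in[0,1],$$

and give every other combination effect zero.

Consider the increasing affine function $L_j(t)=v_j+(t-t_j)/(3\ell t_j)$, and let $\phi(z)=z-1-\log z$. With $h=1/(2m)$, both $\phi(1+h)$ and $\phi\{1/(1+h)\}$ are at least $2h^2/9$. Hence, for $i\ne j$,

$$L_j(t_i)-v_i=\frac{\phi(t_i/t_j)}{3\ell}\ge\frac1{54\ell m^2}.$$

For a combination with effect zero, the gap is at least $L_j(0)\ge(\log2)/(3\ell)$, which is larger. At budget $B_j=t_j$, every feasible rule therefore satisfies

$$\mathcal V_\delta(d)\le v_j-\frac{\mathbb P\{\mathbf A\ne\mathbf a_j(\mathbf X)\}}{54\ell m^2},$$

while assigning $\mathbf a_j(\mathbf X)$ attains $v_j$.

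By Lemma 4 and $K\le5q$, some budget $B_j$ has a knapsack rule with $I(X_j;\mathbf A)\le q/4$. When $\mathbf A=\mathbf a_j(\mathbf X)$, the label $X_j$ can be read from $\mathbf A$. Fano's inequality thus gives

$$\mathbb P\{\mathbf A=\mathbf a_j(\mathbf X)\}\le(q/4+1)/q\le1/2 .$$

The value reduction is at least $\ell/(108J^2)\ge\kappa\min\{1/r,K/r^2\}$. $\square$

**Lower bound in Theorem 2.** Choose $\theta\in(0,1)$ so that $\rho'=\rho(1-\theta)$ satisfies $1/\rho'\le1/\rho+\eta/3$. Set

$$Q=\lceil3\rho/\eta\rceil,\qquad m=\lceil4^{1/\theta}\rceil,\qquad k=\lfloor K/(mQ)\rfloor .$$

There are $J=2^k$ words $w_1,\ldots,w_J\in[m]^k$ such that any two agree in at most $\theta k$ positions. They can be chosen greedily, because each word excludes at most $2^km^{(1-\theta)k}\le m^k/2^k$ words.

Index $kmQ$ of the drugs by $[k]\times[m]\times[Q]$, and let $S_{j,u}=\{(i,w_j(i),u):i\in[k]\}$. Types are uniform on $[Q]^J$. Put $\delta(\mathbf x,\mathbf a)=1$ if $\mathbf a\supseteq S_{j,x_j}$ for some $j$, and $\delta(\mathbf x,\mathbf a)=0$ otherwise. These effects are nondecreasing in $\mathbf a$.

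Take $\mathbf c^0=(1,\ldots,1)$. In problem $j$, the drugs in $\bigcup_uS_{j,u}$ have price one, all others have price $\rho$, and the budget is $k$. The optimal value is one.

A combination costing less than $\rho'k$ contains no $S_{j',u}$ with $j'\ne j$. It also contains at most $\rho$ of the disjoint sets $S_{j,u}$. Therefore

$$\mathcal V_\delta(d)\le\mathbb P(\mathbf c_j^T\mathbf A\ge\rho'k)+\mathbb P(\mathbf c_j^T\mathbf A<\rho'k,\ \mathbf A\supseteq S_{j,X_j})\le\frac1{\rho'}+\frac\rho Q+\sqrt{I(X_j;\mathbf A)} .$$

The first probability is bounded by Markov's inequality. The second would be at most $\rho/Q$ if $X_j$ and $\mathbf A$ were independent, and Pinsker's inequality bounds the difference.

For $r\le2^{K/(2mQ)}$ and large $K$, Lemma 4 gives a problem $j$ and a knapsack rule with $I(X_j;\mathbf A)\le3Kr/2^k\le\eta^2/9$. The value of this rule is at most $1/\rho+\eta$. $\square$

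### S4. Proof of Theorem 3

**Upper bound.** Let $b_K=\binom K{\lfloor K/2\rfloor}\le2^K/\sqrt K$ and $\ell=\lfloor(r-1)/(2b_K)\rfloor$. For each $i\in[\ell]$, place in $M_{\mathbf x}$ the inclusion-minimal combinations with effect at least $i/(\ell+1)$. These form an antichain, so Sperner's theorem gives $|M_{\mathbf x}|\le\ell b_K$.

Every combination has a subset in $M_{\mathbf x}\cup\{\mathbf 0\}$ whose effect is smaller by at most $1/(\ell+1)$. Passing to a subset never increases the cost. By Lemma 1 and (2), the value reduction is at most $1/(\ell+1)\le\min\{1,2b_K/r\}$.

**Lower bound.** Set aside two drugs $e_1,e_2$, and group the subsets of the other $K-2$ drugs into layers by size. Let $\ell$ be the least integer such that the $\ell$ largest layers contain more than $r$ sets. These layers can be taken to have consecutive sizes $k_0+1,\ldots,k_0+\ell$. Denote their union by $\mathcal S$.

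By Chebyshev's inequality, at most $3\sqrt K$ central layers contain at least $3\cdot2^{K-4}>r$ sets. The $\ell-1$ largest layers thus contain at least $(\ell-1)2^{K-4}/\sqrt K$ sets, which gives $\ell\le1+16r\sqrt K/2^K$.

For each type $\mathbf x\in\{1,2\}^{\mathcal S}$, put $\delta(\mathbf x,S\cup\{e_{x_S}\})=(|S|-k_0)/\ell$ for $S\in\mathcal S$. All other effects are zero. Since $|\mathcal S|>r$, there is $\mu\ne0$ with

$$\sum_{S\in\mathcal S}\mu_S\{\beta(S\cup\{e_1\})-\beta(S\cup\{e_2\})\}=\mathbf 0 .$$

Take $x_S=1$ when $\mu_S>0$, and $x_S=2$ otherwise. The inner product of this identity with $\alpha(\mathbf x)$ shows that, for some $S$,

$$s(\mathbf x,S\cup\{e_{x_S}\})\le s(\mathbf x,S\cup\{e_{3-x_S}\}).$$

Let $P$ be the point mass at $\mathbf x$. Set the prices to zero on $S\cup\{e_1,e_2\}$ and to one elsewhere, and take $B=0$. Some knapsack rule avoids $S\cup\{e_{x_S}\}$, and every other affordable combination has an effect smaller by at least $1/\ell$. $\square$

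### S5. Two Lemmas on Polynomials

The first lemma is a primal form of the pattern matrix method (Sherstov, 2011). For $z\in\{0,1\}^{q\times m}$ and $y\in[m]^q$, write $\xi(z,y)=(z_{1,y_1},\ldots,z_{q,y_q})$.

**Lemma 5.** *Let $N(z,y)$ be a real matrix of rank at most $r$. For independent uniform $z$ and $y$, let $h(\xi)=\mathbb E\{N(z,y)\mid\xi(z,y)=\xi\}$. For every $\nu>0$, some polynomial of degree at most $\nu$ is within $2^qm^{-\nu/2}\sqrt r\max|N|$ of $h$ on $\{0,1\}^q$.*

**Proof.** For $T\subseteq[q]$, let $\chi_T(z,y)=(-1)^{\sum_{i\in T}z_{i,y_i}}$. Since $\xi(z,y)$ is uniform, the Fourier coefficient of $h$ at $T$ is $\hat h(T)=\mathbb E(N\chi_T)$.

Distinct values of $y_T=(y_i)_{i\in T}$ give orthonormal functions $\chi_T(\cdot,y)$. For any function $f(y)$, it follows that

$$\mathbb E_z\big[\mathbb E_y\{f(y)\chi_T(z,y)\}\big]^2=m^{-2|T|}\sum_{y_T}\{\mathbb E(f\mid y_T)\}^2\le m^{-|T|}\,\mathbb Ef^2 .$$

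Take a singular value decomposition $N=\sum_{l\le r}\tau_lg_l(z)f_l(y)$ with respect to the uniform measures. Then $\sum_l\tau_l\le(r\,\mathbb EN^2)^{1/2}$, so $|\hat h(T)|\le m^{-|T|/2}\sqrt r\max|N|$. Discarding the terms with $|T|>\nu$ proves the lemma. $\square$

Halfspaces that require one-sided approximations of linear degree are known (Kanade and Thaler, 2014; Sherstov, 2019). Those constructions use exponentially large weights, whereas we need total weight $O(q^2)$. We give a direct proof, using quadratically spaced nodes as in Špalek (2008).

Let $U(\xi)=\sum_{k=1}^qk\xi_k$. Let $j^*$ be the largest mode of $U$ when $\xi$ is uniform on $\{0,1\}^q$. By symmetry, $q(q+1)/4\le j^*\le q^2$.

**Lemma 6.** *There are $\kappa_0\in(0,1/4]$ and $q_0$ with the following property. For $q\ge q_0$, no polynomial $p$ on $\{0,1\}^q$ of degree at most $\kappa_0q$ satisfies both $|p|\le1$ on $\{U<j^*\}$ and $p\ge3/2$ on $\{U=j^*\}$.*

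**Proof.** Suppose that such a $p$ exists, and put $\nu=\kappa_0q$. Define

$$a_j=\mathbb E\{p(\xi)\mathbb I(U=j)\}\quad(j\in\mathbb Z),\qquad F(\theta)=\sum_ja_je^{\mathrm i\theta j}.$$

*Step 1: $F$ is small away from zero.* Points with at most $\nu$ ones have $U\le q^2/4<j^*$. By Möbius inversion, the multilinear coefficient of $\prod_{k\in T}\xi_k$ in $p$ is at most $2^{|T|}$ in absolute value. Independence of the coordinates gives

$$|F(\theta)|\le\sum_{|T|\le\nu}\ \prod_{k\notin T}|\cos(k\theta/2)|\le2^q .$$

Let $\theta_0=1/(160q)$. For $q\ge2$ and an absolute constant $\kappa_1>0$, we have

$$\sum_{k=1}^q\sin^2(k\theta/2)\ge\kappa_1q\qquad(\theta_0\le|\theta|\le\pi).$$

Indeed, if $|\theta|\ge2\pi/q$, then $|\sum_k\cos k\theta|\le\pi/|\theta|\le q/2$, and the sum is at least $q/4$. Otherwise, each term with $k\le q/2$ is at least $(k\theta_0/\pi)^2$.

Use $|\cos t|\le\exp(-\sin^2t/2)$, and choose $\kappa_0$ sufficiently small. For $\theta_0\le|\theta|\le\pi$, we obtain

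$$|F(\theta)|\le e^{\nu/2-\kappa_1q/2}\sum_{i\le\nu}\binom qi\le e^{-\kappa_1q/4}.$$

*Step 2: an extrapolation formula.* Let $n_k=1+20k^2$ for $0\le k\le q$. The Lagrange weights for extrapolating from these nodes to zero are $\mu_k=\prod_{l\ne k}n_l/(n_l-n_k)$. We have

$$\mu_0=\prod_{l=1}^q\Big(1+\frac1{20l^2}\Big)\le e^{\pi^2/120}.$$

For $k\ge1$,

$$|\mu_k|\le\frac{\mu_0}{20k^2}\prod_{1\le l\le q,\ l\ne k}\frac{l^2}{|l^2-k^2|}=\frac{\mu_0}{20k^2}\cdot\frac{2(q!)^2}{(q-k)!\,(q+k)!}\le\frac{\mu_0}{10k^2}.$$

Hence $\sum_k|\mu_k|\le e^{\pi^2/120}(1+\pi^2/60)<1.3$.

Let $E(\theta)=1-\sum_k\mu_ke^{\mathrm i\theta n_k}$, so that $|E|\le2.3$. This is the error at zero in interpolating $t\mapsto e^{\mathrm i\theta t}$. The Hermite–Genocchi form of the remainder gives, for $|\theta|\le\theta_0$,

$$|E(\theta)|\le\frac{|\theta|^{q+1}}{(q+1)!}\prod_{k=0}^qn_k\le(40q|\theta|)^q\le4^{-q}.$$

*Step 3: the contradiction.* Fourier inversion gives

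$$a_{j^*}-\sum_k\mu_ka_{j^*-n_k}=\frac1{2\pi}\int_{-\pi}^{\pi}F(\theta)E(\theta)e^{-\mathrm i\theta j^*}\,d\theta .$$

By Steps 1 and 2, the right side has absolute value at most $2^{-q}+2.3e^{-\kappa_1q/4}$.

Let $\pi^*=\mathbb P(U=j^*)\ge1/q^2$. Since $j^*$ is a mode, $|a_j|\le\pi^*$ for all $j<j^*$. Also $a_{j^*}\ge1.5\pi^*$. The left side is therefore at least $0.2/q^2$, which is impossible for large $q$. $\square$

### S6. Proof of Theorem 4

**Upper bound.** Use the score (3) with $\eta=\epsilon/5$. Lemma 3 gives $s\le\delta$. We claim that each $\mathbf a$ has a subset $\mathbf a'$ with $s(\mathbf x,\mathbf a')\ge\delta(\mathbf x,\mathbf a)-\epsilon$. Write $b=b(\mathbf x)$ and $t=b+\mathbf w(\mathbf x)^T\mathbf a$.

- If $t<-L$ or $b>L$, then $\delta(\mathbf x,\mathbf a)\le\eta$. Take $\mathbf a'=\mathbf 0$.
- If $t\in[-L,L+W]$, take $\mathbf a'=\mathbf a$.
- Otherwise $b\le L$ and $t>L+W$. Add the drugs of $\mathbf a$ one at a time until the predictor first exceeds $L$. It then lies in $(L,L+W]$, so the score is at least $1-5\eta-\sigma(b)$.

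Subsets cost no more at any nonnegative prices, so (2) bounds the value reduction by $\epsilon$. The dimension is at most $\sum_{i\le\nu}\binom Ki\le(eK/\nu)^\nu$, where $\nu=\min\{K,\lceil C_\eta\sqrt W\rceil\}$. Taking $C_\eta\ge1$, we have $D\le\nu\le2C_\eta D$, which proves the upper bound.

**Lower bound.** Let $m_0=\lceil10^{4/\kappa_0}\rceil$, and set

$$q=\lfloor D/(9m_0^2)\rfloor,\qquad m=\lfloor\{K/(2q)\}^{1/2}\rfloor .$$

If $D_0$ is large enough, then

$$q\ge q_0,\qquad72q^2\le W,\qquad qm^2+3\le K,\qquad m\ge\max\{m_0,(eK/D)^{1/2}\}.$$

*Step 1: the logistic model.* Choose a code $\mathcal G\subset[m]^q$ with pairwise Hamming distances $d_H\ge q/2$. In a greedy construction, each word excludes at most $2^qm^{q/2}$ words. We can therefore take $|\mathcal G|\ge(\sqrt m/2)^q$.

Use drugs indexed by $[q]\times[m]\times[m]$, together with three further drugs $e_0,e_1,e_2$. For $v\in\mathcal G$ and $y\in[m]^q$, define the base combination

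$$S(v,y)=\{(i,v_i,y_i):i\in[q]\}.$$

There is one type $\mathbf x=(v^*,z)$ for each $v^*\in\mathcal G$ and $z\in\{0,1\}^{q\times m}$. With $G=4q^2$, give this type the integer weights

$$\omega(i,k,l)=G+2q\,\mathbb I(k\ne v_i^*)-iz_{i,l},\qquad\omega(e_1)=G+q^2+1,\qquad\omega(e_2)=G+j^* .$$

All other drugs have weight zero. Set $\mathbf w(\mathbf x)=12\omega$ and $b(\mathbf x)=-12(q+1)G-6$. There is also a reference type $\mathbf x_0$, with intercept $-6$, coefficient $12$ on $e_0$, and coefficient zero on every other drug. All drug coefficients lie in $[0,72q^2]$.

Say that a combination *works* for a type if its linear predictor is positive. The predictor is always at least $6$ or at most $-6$, and each intercept is at most $-6$. Hence

$$|\delta(\mathbf x,\mathbf a)-\mathbb I(\mathbf a\text{ works for }\mathbf x)|\le2\sigma(-6)<1/200.\tag{4}$$

For type $(v^*,z)$, a combination works exactly when its weight exceeds $(q+1)G$. The weight of $S=S(v,y)$ is $qG+2q\,d_H(v,v^*)-U\{\xi(z,y)\}$. Since $0\le U\le q^2$, we obtain three facts.

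(a) The combination $S\cup\{e_1\}$ works.

(b) The combination $S\cup\{e_2\}$ works if and only if $v\ne v^*$ or $U\{\xi(z,y)\}<j^*$.

(c) No proper subset of either combination works, since its weight is at most $qG+3q^2+1\le(q+1)G$.

Suppose that $s$ has dimension $r$ and value reduction at most $1/100$ in every allocation problem.

*Step 2: three price vectors.* Fix a type $\mathbf x=(v^*,z)$ and a base combination $S$. Let $P$ be uniform on $\{\mathbf x,\mathbf x_0\}$. The drugs in $S$ have price $0$, the drug $e_0$ has price $6$, and all drugs outside $S\cup\{e_0,e_1,e_2\}$ have price $7$. If $S\cup\{e_2\}$ works for $\mathbf x$, consider both $(2,4)$ and $(4,2)$ as the prices of $(e_1,e_2)$. Otherwise, consider $(5,1)$.

In each case, (a)–(c) show that $\mathbf x$ has a unique cheapest working combination $\mathbf a^*$. It is $S\cup\{e_2\}$ at prices $(4,2)$ and $S\cup\{e_1\}$ in the other two cases. Its cost is $c^*\in\{2,5\}$. Set $B=(c^*+3)/2$.

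Giving $\mathbf a^*$ to type $\mathbf x$ and $\{e_0\}$ to half of type $\mathbf x_0$ is feasible, and works with probability $3/4$. By (4), every knapsack rule works with probability at least $3/4-\zeta$, where $\zeta=1/50$. For such a rule, define

$$\pi_1=\mathbb P(\mathbf X=\mathbf x,\ \mathbf A=\mathbf a^*),\quad\pi_2=\mathbb P(\mathbf X=\mathbf x_0,\ e_0\in\mathbf A\subseteq S\cup\{e_0\}),\quad\pi_3=\mathbb P(\mathbf X=\mathbf x_0,\ \mathbf A\subseteq S).$$

We show that all three probabilities are positive. The three events list exactly the assignments that maximize $\mathbb I(\text{works})-\mathbf c^T\mathbf A/6$ for the given type. Since costs are integers, every other assignment falls short by at least $1/6$. The expected maximum is $(1-c^*/6)/2=3/4-B/6$, and the knapsack rule achieves at least $3/4-\zeta-B/6$. The other assignments thus have total probability at most $6\zeta$.

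It follows that $\pi_1\ge1/2-6\zeta>0$. The bound on the probability of working gives $\pi_2\ge1/4-7\zeta>0$. The budget constraint gives $c^*\pi_1+6\pi_2\le B$, so $\pi_2\le1/4+5\zeta$. Consequently, $\pi_3\ge1/2-6\zeta-\pi_2\ge1/4-11\zeta>0$.

*Step 3: a one-sided approximation of rank at most $r$.* Since $\pi_2$ and $\pi_3$ are positive, the multiplier in (1) equals

$$\lambda(S)=\frac16\Big\{\max_{\mathbf a\subseteq S}s(\mathbf x_0,\mathbf a\cup\{e_0\})-\max_{\mathbf a\subseteq S}s(\mathbf x_0,\mathbf a)\Big\}.$$

This depends on $S$, but not on $\mathbf x$ or on which of the three price vectors is used.

Moreover, $\lambda(S)>0$. If it were zero, some free subset of $S$ would maximize $s(\mathbf x_0,\cdot)$. Giving this subset to all subjects of type $\mathbf x_0$ would produce a knapsack rule with $\pi_2=0$, contrary to Step 2.

We can therefore define

$$N(\mathbf x,S)=\frac{s(\mathbf x,S\cup\{e_1\})-s(\mathbf x,S\cup\{e_2\})}{2\lambda(S)}=\alpha(\mathbf x)^T\,\frac{\beta(S\cup\{e_1\})-\beta(S\cup\{e_2\})}{2\lambda(S)} .$$

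This matrix has rank at most $r$. Since $\pi_1>0$, the combination $\mathbf a^*$ is a maximizer in (1). Comparing $S\cup\{e_1\}$ with $S\cup\{e_2\}$ gives $N\ge-1$ at prices $(2,4)$, $N\le1$ at prices $(4,2)$, and $N\ge2$ at prices $(5,1)$. Thus

$$|N(\mathbf x,S)|\le1\ \text{ if }S\cup\{e_2\}\text{ works for }\mathbf x,\qquad N(\mathbf x,S)\ge2\ \text{ otherwise}.\tag{5}$$

*Step 4: a bounded submatrix.* Suppose that $r<|\mathcal G|$. Among the columns of $N$, choose a basis of the column space with maximal volume. By Cramer's rule, every column is a linear combination of these at most $r$ columns, with coefficients in $[-1,1]$.

Some $v^*\in\mathcal G$ differs from the word $v$ of every basis column $S(v,y)$. By (b) and (5), each row $(v^*,z)$ has entries of absolute value at most one in all the basis columns. All entries of these rows are therefore at most $r$ in absolute value.

*Step 5: the rank bound.* Apply Lemma 5, with $\nu=\kappa_0q$, to the submatrix with rows $(v^*,z)$ and columns $S(v^*,y)$. By (b) and (5), its conditional average $h$ satisfies $|h|\le1$ on $\{U<j^*\}$ and $h\ge2$ elsewhere.

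If $2^qm^{-\kappa_0q/2}r^{3/2}\le1/5$, then some polynomial $p$ of degree at most $\kappa_0q$ is within $1/5$ of $h$. The polynomial $5p/6$ would contradict Lemma 6. Including the case $r\ge|\mathcal G|$, we conclude that

$$r\ge\min\Big\{\Big(\frac{\sqrt m}2\Big)^q,\ \Big(\frac{m^{\kappa_0q/2}}{5\cdot2^q}\Big)^{2/3}\Big\}\ge m^{\kappa_0q/6},$$

where the last step uses $m\ge m_0$. Finally, $q\ge D/(18m_0^2)$ and $m\ge(eK/D)^{1/2}$ give $\log r\ge\kappa D\log(eK/D)$. $\square$

### S7. Proof of Proposition 1

Paturi (1992) proved that, for an absolute constant $\kappa_2>0$, every polynomial within $1/3$ of $\mathbb I(\sum_i\xi_i>q/2)$ on $\{0,1\}^q$ has degree greater than $\kappa_2q$. Fix an integer $m$ with $m^{\kappa_2/2}\ge4$, and let $q=\lfloor K/m\rfloor$.

Index $qm$ drugs by $[q]\times[m]$. Type $z\in\{0,1\}^{q\times m}$ has coefficient $6z_{i,l}$ on drug $(i,l)$, coefficient zero on the remaining drugs, and intercept $-6\lfloor q/2\rfloor-3$. The effect of $\{(i,y_i):i\in[q]\}$ is within $2\sigma(-3)<0.1$ of the majority function of $\xi(z,y)$.

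A score with uniform error at most $1/5$ thus gives a matrix bounded by $1.3$ whose conditional average is within $0.3$ of the majority function. Lemma 5 and Paturi's theorem imply $1.3\cdot2^qm^{-\kappa_2q/2}\sqrt r>1/30$. Hence $\sqrt r\ge2^q/39$. $\square$

### S8. Finite Cohorts

For a cohort of $n$ subjects, the relaxed knapsack problem has an optimal vertex at which at most one subject is randomized. All of our constructions satisfy $s\le1$ and $s(\mathbf x,\mathbf 0)=0$. Giving that subject no treatment is therefore feasible and lowers $\mathcal V_s$ by at most $1/n$. By (2), each upper bound on the value reduction holds for deterministic assignments with an additional term $1/n$.

In the lower bounds, $P$, $\mathbf c$ and $B$ are rational. For Theorem 2, we first replace $\rho$ by a slightly smaller rational number if necessary, and decrease $\eta$. An optimal rule and a worst knapsack rule can then be chosen as vertices of a rational polytope. Both are realized by deterministic assignments in any cohort with empirical distribution $P$ whose size is a multiple of a suitable common denominator. The same value reduction occurs in all these cohorts. $\square$
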